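# The Sample Complexity of Frank-Wolfe Methods in Probability Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kent, Blanchet and Glynn minimize a Hölder smooth functional of a probability measure, under a Łojasiewicz inequality, by a Frank-Wolfe method that draws polynomially many samples for every step. We attain their iteration count under weaker assumptions and draw no samples outside the derivative oracle. Under their exact assumptions, the whole computation can be done with a single particle. We then drop differentiability and allow descent directions that split mass. For functionals of this kind that are confined to a cube, the iteration count is unchanged, and we determine up to a constant the total number of particles that must be submitted to the oracle. The upper bound is deterministic and uses only particle gradients. The lower bound holds for randomized algorithms in every dimension.

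## 1 Introduction.

In many estimation and learning tasks the unknown is a distribution, and the task can be written as

$$\inf\{J(\mu):\mu\in\mathcal P_2(\mathbb R^d)\},\tag{1}$$

where $\mathcal P_2(\mathbb R^d)$ carries the quadratic Wasserstein distance $\mathcal W$. Kent, Blanchet and Glynn [7] solve (1) by repeatedly minimizing a linear model of $J$ over a small Wasserstein ball. Suppose that $J$ is $\alpha$-Hölder smooth and has Łojasiewicz exponent $\theta\ge1/\alpha^*$, where $\alpha^*=(1+\alpha)/\alpha$. Their main theorem gives an $\epsilon$-optimal measure after $\widetilde O(\epsilon^{1-\alpha^*\theta})$ iterations, with $\widetilde O(\epsilon^{-2\alpha^*\theta})$ samples per iteration.

These samples pay only for the step. The derivative comes from an oracle whose own use of samples is not counted. The oracle must also return a Lipschitz vector field. This excludes functionals such as $\mathcal W^2(\cdot,\pi)$, whose steepest descent direction at a discrete measure typically splits atoms.

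Two questions follow. How many samples does the step really need? And if splitting is allowed and every particle shown to the oracle is counted, what is the cost of solving (1)? This paper answers both.

### 1.1 Previous work.

The closest work is [7] and its conference version [8]. Faster iteration rates have since been obtained under convexity assumptions [13, 14, 15], which we do not make. Particle approximations have been analyzed under displacement convexity [6], and under gradient dominance with kernel estimates of the gradient [16]. For $J=\mathcal W^2(\cdot,\pi)$, Mérigot, Santambrogio and Sarrazin [10] prove a Łojasiewicz inequality for $N$ well-separated particles, with an additive error of order $N^{-1/d}$. Our Proposition 2 is an inequality of the same kind for general functionals on weighted grids.

In Euclidean spaces of high dimension, with $\alpha=1$, the iteration count of gradient descent is optimal among deterministic methods. This is due to Yue, Fang and Lin [17] for $\theta=1/2$, and to Masiha, Kiyavash and Thiran [9] for $1/2<\theta\le1$. Those results do not involve the size of a query. We know of no earlier matching bounds for the total number of particles in (1) under a Łojasiewicz inequality.

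Several of our tools are borrowed:

- Our step coincides with an explicit Wasserstein gradient step (see, e.g., [2]). Tying the step size to the accuracy is a standard treatment of Hölder smoothness [12].
- Derivatives that are transport plans come from [1, Section 10.3].
- Returning particles to a grid is common in vortex methods [5].
- Exchanging mass to obtain regularity of a derivative is in the spirit of cyclical monotonicity and of [4, Chapter 5].
- The lower bound follows the scheme of [3, 11], in which hidden directions are revealed one at a time.

## 2 Main result.

Write $p=1-\alpha^*\theta$. On a sublevel set, a Łojasiewicz inequality implies one with any larger exponent, so we assume $p\le0$ throughout.

**Theorem 1 (Informal; see Theorems 2 and 3 and Corollary 1).** *Let $J$ be $\alpha$-Hölder smooth from above, with Łojasiewicz exponent $\theta$. In settings 1 and 2 below, a Frank-Wolfe method finds an $\epsilon$-optimal measure in $O(\epsilon^{p})$ iterations, or $O(\log(1/\epsilon))$ if $p=0$.*

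1. *If the gradient is a vector field, however rough, the method draws no samples outside the oracle. This covers the hypotheses of [7], under which it can even be run on one particle.*
2. *If the gradient may split mass and $J$ is confined to a cube, the method uses $O(\epsilon^{-d\theta/\alpha})$ weighted particles per query and $O(\epsilon^{p-d\theta/\alpha})$ in total.*
3. *Both bounds in setting 2 are optimal. Any algorithm with polynomially many queries needs $\Omega(\epsilon^p)$ queries that each have $\Omega(\epsilon^{-d\theta/\alpha})$ particles.*

The first statement strengthens the main theorem of [7] in both hypotheses and conclusion. The other two concern functionals outside its scope, and they account for the oracle's input as well.

In setting 2 there are always $\epsilon$-optimal measures with $O(\epsilon^{-d/(1+\alpha)})$ atoms, by Proposition 1. When $p<0$, finding a solution efficiently therefore takes polynomially more particles than representing one. For $\alpha=\theta=1$, order $\epsilon^{-d/2}$ particles represent a solution, order $\epsilon^{-d}$ are needed to find one, and the total cost is $\Theta(\epsilon^{-d-1})$. The proofs are in the appendices.

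## 3 Preliminaries on Wasserstein geometry.

### 3.1 Notation and terminology

Fix $0<\alpha\le1$ and put $\beta=1+\alpha$. The Euclidean norm is $|\cdot|$. For random vectors, $\langle X,Y\rangle=\mathbb E[X^TY]$ and $\|X\|^2=\langle X,X\rangle$. Norms of vector fields are taken in $L^2(\mu)$. We write $J(X)$ for the value of $J$ at the law of $X$.

The functional $J$ is finite and bounded below on a set $S\subseteq\mathcal P_2(\mathbb R^d)$, and $r(\mu)=J(\mu)-\inf_SJ$. Joint laws with a common marginal are glued by conditional independence. We use the standard fact that $y\mapsto\|y\|^\beta$ has an $\alpha$-Hölder gradient on any Hilbert space, with a constant depending only on $\alpha$.

### 3.2 Gradient plans

**Definition 1 (Gradient plan).** A gradient plan at $\mu\in S$, with parameters $T>0$ and $\Delta\in(0,\infty]$, is the law $\xi_\mu$ of a square-integrable pair $(X,G)$ with $X\sim\mu$ and the following property. For every triple $(X,G,Y)$ such that $(X,G)\sim\xi_\mu$, the law of $Y$ is in $S$, and $\|Y-X\|\le\Delta$,

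$$J(Y)\le J(X)+\langle G,Y-X\rangle+T\|Y-X\|^\beta.\tag{2}$$

Its mean field is $F(\mu;x)=\mathbb E[G\mid X=x]$.

**Definition 2 (Derivative oracle).** Given $\mu$ and a tolerance $\hat\epsilon$, the oracle returns a vector field $v$ with $\|v-F(\mu)\|\le\hat\epsilon$. The *size* of the query is the number of support points of $\mu$.

**Remark 1.** Let $S=\mathcal P_2(\mathbb R^d)$ and $\mu=\sum_iw_i\delta_{x_i}$. By (2), the vectors $w_iF(\mu;x_i)$ form the ordinary gradient of $(x_i)_i\mapsto J(\sum_iw_i\delta_{x_i})$ wherever that function is differentiable. So the oracle supplies particle gradients only. These can vanish while $\|G\|$ is large, as for $\mathcal W^2(\cdot,\pi)$ at the point mass on the mean of $\pi$.

## 4 The Frank-Wolfe algorithm.

The linear model $\langle v(X),Y-X\rangle$ is minimized over $\|Y-X\|\le\delta$ by $Y=X-hv(X)$, where $h\|v\|=\delta$. The method of [7] chooses a radius and spends samples on finding the corresponding multiplier. We schedule $h$ in advance and never compute the radius.

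For a target level $\rho>0$, define

$$g=\frac\tau2\Big(\frac\rho2\Big)^\theta,\qquad h=\min\Big\{h_0,\ \frac{\Delta^2}{8\rho},\ \frac\rho{g^2},\ \frac{(g/2)^{1/\alpha-1}}{(4T)^{1/\alpha}}\Big\},\qquad\eta=\frac{hg^2}8,\tag{3}$$

and let $q$ be the largest number satisfying

$$\sqrt{5d}\,q\le\Delta,\qquad T(5dq^2)^{\beta/2}\le\frac\eta2,\qquad3\sqrt{2d/\alpha}\;Tq^\alpha\le\frac g2.\tag{4}$$

The constants $\tau,\bar r,h_0$ come from the assumptions below. The deterministic operation $\mathrm{Regrid}_q$ is defined in Section 5.

> **Algorithm 1.** Input: $\mu_0$ and $\epsilon\le\bar r/3$. Set $\mu\leftarrow\mu_0$.
>
> For each $\rho=2^j\epsilon\le\bar r/3$ with integer $j\ge0$, in decreasing order, repeat $\lceil2\rho/\eta\rceil$ times:
>
> 1. (Grid version only.) $\mu\leftarrow\mathrm{Regrid}_q(\mu)$.
> 2. Obtain $v$ from the oracle at $\mu$, with tolerance $g/8$.
> 3. $\mu\leftarrow(\mathrm{id}-hv)_\#\mu$.
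>
> Return $\mu$.

We always make the first two of the following assumptions, together with one of the last two.

**Assumption 1 (Smoothness).** Each $\mu\in S$ is assigned a gradient plan $\xi_\mu$ with parameters $T,\Delta$.

**Assumption 2 (Łojasiewicz inequality).** If $\mu\in S$ and $r(\mu)\le\bar r$, then $\|G\|\ge\tau r(\mu)^\theta$ under $\xi_\mu$.

**Assumption 3 (No splitting).** Under each $\xi_\mu$, $G=F(\mu;X)$. For some $h_0\in(0,\infty]$, the set $S$ contains $(\mathrm{id}-hv)_\#\mu$ whenever $\mu\in S$, $v$ is an oracle output at $\mu$, $0<h\le h_0$ and $h\|v\|\le\Delta$.

**Assumption 4 (Confinement).** $S=\mathcal P_2(\mathbb R^d)$. For some $R>0$, under each $\xi_\mu$ and for each coordinate $i$, we have $X_iG_i\ge0$ almost surely on $\{|X_i|>R\}$. In this case we set $h_0=\infty$.

The natural length scale, number of queries and query size at accuracy $\epsilon$ are

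$$\bar q(\epsilon)=\Big(\frac{\tau\epsilon^\theta}T\Big)^{1/\alpha},\qquad K(\epsilon)=\frac{\epsilon}{T\bar q(\epsilon)^\beta}=\frac{T^{1/\alpha}}{\tau^{\alpha^*}}\epsilon^p,\qquad N(\epsilon)=\Big(\frac R{\bar q(\epsilon)}\Big)^d.$$

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, $\mu_0\in S$ and $r(\mu_0)\le\bar r/3$. In both cases below, Algorithm 1 returns $\mu\in S$ with $r(\mu)\le\epsilon$. It makes $O(\epsilon^p)$ iterations if $p<0$ and $O(\log(1/\epsilon))$ if $p=0$, with constants independent of $d$.*

*(a) Under Assumption 3, the version without the grid draws no samples outside the oracle.*

*(b) Under Assumption 4, with $\mu_0$ finitely supported, the queries of the grid version have size $O(\epsilon^{-d\theta/\alpha})$ and total size $O(\epsilon^{p-d\theta/\alpha})$. If $\Delta=\infty$, $K(\bar r)\ge1$ and $\epsilon$ is small enough, these bounds can be taken to be $CN(\epsilon)$ and $CK(\epsilon)N(\epsilon)$, where $C=C(d,\alpha,\theta)$.*

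**Corollary 1.** *The hypotheses of the main theorem of [7] imply Assumptions 1–3 for every $\bar r$, so Theorem 2(a) applies from every $\mu_0\in S$. They also imply that $S$ contains every point mass. Started at a point mass, Algorithm 1 makes only queries of size one.*

**Remark 2.** In particular, the hypotheses of [7] force $\inf_SJ=\inf_xJ(\delta_x)$. This is the reason for studying part (b), which has no such restriction.

**Example 1.** Let $\mathcal E$ be proper and lower semicontinuous on the probability measures on $[-R,R]^d$, and let

$$J(\mu)=\min_\nu\ \mathcal E(\nu)+\mathcal W^\beta(\mu,\nu).$$

Couple $X\sim\mu$ optimally with $Z\sim\nu$ for a minimizing $\nu$, and let $G$ be the gradient of $\|\cdot-Z\|^\beta$ at $X$. Since $J(Y)\le\mathcal E(\nu)+\|Y-Z\|^\beta$, Assumption 1 holds with $\Delta=\infty$. Since $G$ is a nonnegative multiple of $X-Z$, Assumption 4 holds too.

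By the triangle inequality, $\|G\|=\beta\mathcal W^\alpha(\mu,\nu)$ is at least the metric slope of $\mathcal E$ at $\nu$. One of $\mathcal E(\nu)-\min\mathcal E$ and $\mathcal W^\beta(\mu,\nu)$ is at least $r(\mu)/2$. Hence Assumption 2 holds whenever the slope of $\mathcal E$ satisfies a Łojasiewicz inequality with exponent $\theta\ge\alpha/\beta$. This covers $\mathcal W^\beta(\cdot,\pi)$ for any $\pi$ on the cube, and the $\beta$-th power of the distance to any closed set of such measures.

## 5 Computational procedures and their optimality.

### 5.1 Regridding

Let $R_q=q\lceil R/q\rceil$, and let $\Lambda_q$ be the set of points of $q\mathbb Z^d$ in $[-R_q-q,R_q+q]^d$. Call a probability measure on $\Lambda_q$ *balanced* if the weights of any two points at distance $q$ differ by a factor of at most 2.

The measure $\mathrm{Regrid}_q(\mu)$ is the law obtained from $X\sim\mu$ by treating each coordinate, with independent randomness, as follows:

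1. Clip it to $[-R_q,R_q]$.
2. Round it without bias to one of the adjacent multiples of $q$.
3. Add $q\zeta$, where $\mathbb P(\zeta=k)=2^{-|k|}/3$ for $k\in\mathbb Z$.
4. Clip it to $[-R_q-q,R_q+q]$.

For finitely supported $\mu$ the resulting weights are explicit finite sums, so nothing is sampled.

**Proposition 1.** *Under Assumptions 1 and 4, if $\sqrt{5d}\,q\le\Delta$, then $\mathrm{Regrid}_q(\mu)$ is balanced and*

$$J(\mathrm{Regrid}_q(\mu))\le J(\mu)+T(5dq^2)^{\beta/2}.$$

On a balanced measure, particle gradients detect splitting. If part of an atom is pushed hard toward a neighbor, the neighbor as a whole must be pushed the same way. Otherwise an exchange of mass between the two would lower $J$ without changing the measure.

**Proposition 2.** *Under Assumptions 1 and 4, if $q\le\Delta$ and $\mu$ is balanced on $\Lambda_q$, then*

$$\|G\|\le\sqrt2\,\|F(\mu)\|+3\sqrt{2d/\alpha}\;Tq^\alpha.$$

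**Remark 3.** For $J=\mathcal W^2(\cdot,\pi)$ this gives $J(\mu)\le\|F(\mu)\|^2+9dq^2$. With $N$ grid points the error has order $N^{-2/d}$, compared with $N^{-1/d}$ in [10, Corollary 6]. The result of [10] applies to arbitrary separated clouds of equal weights, whereas ours needs a full grid.

### 5.2 A matching lower bound

For the lower bound, the algorithm has a stronger oracle. It may query any $\mu\in\mathcal P_2(\mathbb R^d)$, and it receives $J(\mu)$ and the entire plan $\xi_\mu$ exactly. Its output may be any measure in $\mathcal P_2(\mathbb R^d)$.

**Theorem 3.** *For every $d\ge1$, $0<\alpha\le1$ and $\theta\ge\alpha/\beta$ there are $c,C>0$ with the following property. Fix $T,\tau,R,\bar r$ with $K(\bar r)\ge C$, and let $\epsilon$ be small enough. There are a finitely supported $\mu_0$ and a finite family of functionals, each satisfying Assumptions 1, 2 and 4 with $\Delta=\infty$ and $r(\mu_0)\le\bar r/3$, for which the following holds.*

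*Suppose a randomized algorithm makes at most $\exp(\epsilon^{-1/5})$ queries, of which fewer than $cK(\epsilon)$ have size above $cN(\epsilon)$. Then on some member of the family its output is $\epsilon$-optimal with probability at most $1/10$.*

An algorithm whose total query size is below $c^2K(\epsilon)N(\epsilon)$ meets these conditions for small $\epsilon$. Together with Theorem 2(b), this shows that the optimal total size is

$$\Theta\big(K(\epsilon)N(\epsilon)\big),$$

with constants depending only on $d,\alpha,\theta$.

**Remark 4.** Some lower bound on $K(\bar r)$ is natural. When $\Delta=\infty$, optimizing (2) along $-G$ gives $\|G\|^{\alpha^*}\le C_\alpha T^{1/\alpha}r(\mu)$. With Assumption 2, this bounds $K(\bar r)$ from below as soon as the gap $\bar r$ is attained. For $p=0$, Theorem 3 is sharp for total size, but it does not capture the logarithm in the iteration count.

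## A Proofs of Propositions 1 and 2

*Proof of Proposition 1.* We first show that clipping does not increase $J$. Let $\Pi$ clip each coordinate to $[-R',R']$, where $R'\ge R$. Put $V=\Pi X-X$ and $X_t=X+tV$, and glue a gradient $G_t$ to $X_t$.

If $t<1$ and $V_i\ne0$, then $|X_{t,i}|>R$ and $V_i$ has the opposite sign to $X_{t,i}$. Assumption 4 gives $\langle G_t,V\rangle\le0$. Applying (2) on $n$ equal subintervals, for $n$ large, gives

$$J(\Pi X)\le J(X)+Tn^{-\alpha}\|V\|^\beta.$$

Letting $n\to\infty$ proves the claim.

Steps 2 and 3 together add a perturbation with conditional mean zero, which we take conditionally independent of the gradient given the clipped point. Since $\mathbb E\zeta^2=4$, its second moment is at most $d(q^2/4+4q^2)\le5dq^2$. The linear term in (2) vanishes, and the bound on $J$ follows.

Given the rounded point, the final coordinates are independent. In each coordinate, adjacent interior weights have ratio $2$ or $1/2$. Each endpoint collects a geometric tail, whose mass equals that of its neighbor. So the conditional law is balanced, and mixtures of balanced laws are balanced. ∎

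*Proof of Proposition 2.* Let $w_z$ be the weights of $\mu$. Fix one of the $2d$ signed coordinate vectors $\mathbf e$ and put $V=-G^T\mathbf e$. Let $f(z)=\mathbb E[V\mid X=z]$ on $\Lambda_q$, and $f=0$ elsewhere. Define

$$U=\big(V-f(X+q\mathbf e)\big)_+.$$

If $X+q\mathbf e\notin\Lambda_q$, then $X^T\mathbf e>R$. In that case $V\le0$ by Assumption 4, so $U=0$.

For $\lambda>0$, let $A=\{U>\lambda\}$, $a=\mathbb P(A)$ and $a_z=\mathbb P(A,X=z)$. If $a_z>0$, then $z+q\mathbf e\in\Lambda_q$ and $a_z\le2w_{z+q\mathbf e}$. Using randomness independent of $(X,G)$, obtain $Y$ from $X$ by one of two rules:

- With probability $1/3$: move by $q\mathbf e$ if $A$ occurs.
- With probability $2/3$: if $X=z+q\mathbf e$ with $a_z>0$, move to $z$ with conditional probability $a_z/(2w_{z+q\mathbf e})$.

In all other cases $Y=X$. The mass crossing each edge is $a_z/3$ in both directions, so $Y\sim\mu$. Moreover,

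$$\|Y-X\|^2\le aq^2,\qquad\langle G,Y-X\rangle=-\frac q3\,\mathbb E[U\mathbf 1_A]\le-\frac{q\lambda a}3.$$

Since $J(Y)=J(X)$, inequality (2) gives $\lambda a\le b\,a^{\beta/2}$, where $b=3Tq^\alpha$.

If $\alpha=1$, this says that $U\le b$ almost surely. If $\alpha<1$, it says that $\mathbb P(U>\lambda)\le(b/\lambda)^{2/(1-\alpha)}$, and so

$$\mathbb EU^2\le b^2+\int_b^\infty2\lambda\,(b/\lambda)^{2/(1-\alpha)}\,d\lambda=\frac{b^2}\alpha.$$

In both cases $\|U\|\le b/\sqrt\alpha$.

Now restore the dependence on $\mathbf e$. We have $(V_{\mathbf e})_+\le f_{\mathbf e}(X+q\mathbf e)_++U_{\mathbf e}$ and $\sum_{\mathbf e}(V_{\mathbf e})_+^2=|G|^2$. Because $\mu$ is balanced,

$$\sum_{\mathbf e}\mathbb E\,f_{\mathbf e}(X+q\mathbf e)_+^2\le2\sum_{\mathbf e}\mathbb E\,f_{\mathbf e}(X)_+^2=2\|F(\mu)\|^2.$$

Minkowski's inequality completes the proof. ∎

## B Proof of Theorem 2 and Corollary 1

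**Lemma 1.** *Suppose Assumption 1 and one of Assumptions 3 and 4 hold, and use the parameters (3). Let $\mu\in S$ satisfy $r(\mu)\le3\rho$, and suppose that $r(\mu)<\rho/2$ or $\|F(\mu)\|\ge g$. Then steps 2 and 3 of Algorithm 1 produce $\mu^+\in S$ with*

$$r(\mu^+)\le\max\{r(\mu)-\eta,\ \rho\}.$$

*Proof.* Let $a=\|v\|$. Then $\langle G,v(X)\rangle=\langle F(\mu;X),v(X)\rangle\ge a^2-ag/8$. A step of size $h'\le h$ with $h'a\le\Delta$ stays in $S$. By (2) and the last bound on $h$ in (3), it changes $J$ by at most

$$h'\Big(-a^2+\frac{ag}8+\frac14\Big(\frac g2\Big)^{1-\alpha}a^\beta\Big).\tag{5}$$

Suppose $a\ge g/2$. Then (5) is at most $-h'a^2/2$. If $ha>\Delta$, the choice $h'=\Delta/a$ would lower $J$ by at least $\Delta a/2>\Delta^2/(2h)\ge4\rho>r(\mu)$, which is impossible. So $h'=h$ is allowed, and $J$ decreases by at least $\eta$.

Suppose $a<g/2$. Multiplying the two middle bounds on $h$ shows that $hg\le\Delta$, so $h'=h$ is again allowed. Here $\|F(\mu)\|<g$, and hence $r(\mu)<\rho/2$. The quantity (5) is at most $hg^2/8\le\rho/8$, so $r(\mu^+)\le\rho$. ∎

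*Proof of Theorem 2.* Consider an iteration at level $\rho$ that starts with gap $r\le2\rho$. Regridding, if used, adds at most $\eta/2\le\rho/16$, by Proposition 1 and (4). The queried measure therefore has gap at most $3\rho\le\bar r$.

If that gap is at least $\rho/2$, Assumption 2 gives $\|G\|\ge2g$. In case (a), $\|F\|=\|G\|$. In case (b), Proposition 2 and (4) give $\|F\|\ge3g/(2\sqrt2)\ge g$. So Lemma 1 applies, and the iteration ends with gap at most $\max\{r-\eta/2,\rho\}$.

Each stage thus turns a gap of at most $2\rho$ into a gap of at most $\rho$. The first stage has $r(\mu_0)\le\bar r/3<2\rho$, and the last has $\rho=\epsilon$. This proves that the output is $\epsilon$-optimal.

By (3), $\rho/\eta$ is the maximum of constant multiples of $\rho^{1-2\theta}$, $\rho^{2-2\theta}$, $1$ and $\rho^p$, with constants free of $d$. The smallest of these exponents is $p$. Hence $\rho/\eta=O(\rho^p)$ for $\rho\le\bar r$, and summing over stages gives the iteration count.

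In case (a) the algorithm only composes the maps $\mathrm{id}-hv$, so it needs no samples of its own. A draw from any iterate is obtained by passing one draw from $\mu_0$ through these maps.

In case (b), $\eta=\Omega(\rho^{\alpha^*\theta})$, so (4) gives $q=\Omega(\rho^{\theta/\alpha})$. A query has size $(2\lceil R/q\rceil+3)^d=O(\rho^{-d\theta/\alpha})$. A stage therefore costs $O(\rho^{p-d\theta/\alpha})$, and the sum over stages is geometric.

Finally, suppose $\Delta=\infty$ and $K(\bar r)\ge1$. Then $\rho/\eta\asymp K(\rho)$ and $q\asymp\bar q(\rho)$, with constants depending only on $d,\alpha,\theta$. The total size is at most a constant times $\sum_\rho K(\rho)(1+N(\rho))$, which is at most $CK(\epsilon)N(\epsilon)$ for small $\epsilon$. ∎

*Proof of Corollary 1.* The hypotheses of [7] provide a derivative field $F$ on $S$ with these properties:

1. If $\mu,\nu\in S$ and $\mathcal W(\mu,\nu)\le\Delta_1$, then (2) holds for some optimal coupling, with $G=F(\mu;X)$ and a constant $T_0$.
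2. For every tolerance, the oracle returns an $L$-Lipschitz field $v=\nabla\phi$.
3. If $\mu\in S$, $\nabla f$ is $L$-Lipschitz and $\delta\le\Delta_2$, then $S$ contains the minimizer of $\int f\,d\nu$ over $\mathcal W(\nu,\mu)\le\delta$.
4. $\|F(\mu)\|\ge\tau r(\mu)^\theta$ on $S$.

Put $\Delta=\min\{\Delta_1,\Delta_2,1\}$. Under any coupling of $\mu$ and $\nu$, Taylor's formula gives

$$\Big|\int\phi\,d(\nu-\mu)-\langle\nabla\phi(X),Y-X\rangle\Big|\le\frac L2\|Y-X\|^2.$$

Apply this to an arbitrary coupling $(X,Y)$ and to the optimal one in property 1, and let the tolerance tend to zero. The two linear terms in $F(\mu)$ differ by at most $L\|Y-X\|^2$. So Assumption 1 holds with $T=T_0+L$. Property 4 gives Assumption 2.

For Assumption 3, take $h\le h_0=1/(2L)$ with $\delta=h\|\nabla\phi\|\le\Delta$. The function $U=|\cdot|^2/2-h\phi$ is $1/2$-strongly convex. Hence $f=U^*-|\cdot|^2/2$ has a 3-Lipschitz gradient, and $y\mapsto f(y)+|y-x|^2/2$ has the unique minimizer $\nabla U(x)=x-h\nabla\phi(x)$. For every $Y$ with $\|Y-X\|\le\delta$,

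$$\mathbb Ef(Y)+\frac{\delta^2}2\ \ge\ \mathbb Ef(Y)+\frac{\|Y-X\|^2}2\ \ge\ \mathbb Ef(\nabla U(X))+\frac{\delta^2}2,$$

with equality only if $Y=\nabla U(X)$. So $(\mathrm{id}-h\nabla\phi)_\#\mu$ is the unique minimizer in property 3 for the function $Lf/3$, and it lies in $S$.

Finally, fix $x$ and apply property 3 to $f=L|\cdot-x|^2/2$ with radius $\Delta$. Since $\int f\,d\nu=L\,\mathcal W^2(\nu,\delta_x)/2$, the minimizer is at distance $(\mathcal W(\mu,\delta_x)-\Delta)_+$ from $\delta_x$. Finitely many repetitions give $\delta_x\in S$. Step 3 of Algorithm 1 maps point masses to point masses. ∎

## C Proof of Theorem 3

The hard functional decreases along a path that runs a binary counter. Each increment of the counter uses a new random key, and only a query with many atoms can uncover the key of the lowest digit. Higher digits act at larger scales, which keeps the Hölder constant bounded.

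Rescaling space preserves $K$ and $N$, so take $R=1$. Constants $C_1(\alpha)$ and $C_2(\alpha,\theta)$ will be fixed in Section C.3. Put $\kappa=T/C_1$ and $s=(2\epsilon/\kappa)^{1/\beta}$. Let $D$ be the largest integer with $2^{-D/\beta}s\ge C_2\bar q(\epsilon)$, and set

$$M=2^D,\qquad s_k=2^{(k-D)/\beta}s\quad(0\le k\le D).$$

Then $s_k^\beta=2^ks_0^\beta$, $s_0\asymp\bar q(\epsilon)$ and $M\asymp K(\epsilon)$. Since $K(\epsilon)\ge K(\bar r)\ge C$, we may assume $D\ge2$. Also $\sum_ks_k\le4s$ and $\sum_ks_k^2\le2s^2$.

### C.1 Keys

Let $m=\lceil s^{-1/2}\rceil$ and $\ell=1/(m(D+1))$. Since $D=O(\log(1/\epsilon))$, for small $\epsilon$ we have

$$30s\le\ell^{3/2}/4,\qquad\sqrt{2(D+1)}\,s\le\ell/4.\tag{6}$$

Call the points $i\ell\mathbf e_1$, $0\le i<m(D+1)$, *sites*. Let $Z$ be uniform on the box $B=[-1,-\tfrac12]\times[-1,1]^{d-1}$ with probability $1/2$, and uniform on the sites otherwise. Each site has mass $\ell/2$.

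Divide the sites into groups $\Omega_0,\dots,\Omega_D$ of $m$ sites each, and add $B$ to $\Omega_0$. For $X$ coupled with $Z$, write $x=X-Z$ and $x_k=x\mathbf 1_{\{Z\in\Omega_k\}}$.

A *key of level $k$* assigns a sign $\sigma_\omega$ to each site $\omega\in\Omega_k$. We identify it with the random vector $u$ that equals $\sigma_Z\sqrt{2(D+1)}\,s_k\mathbf e_1$ when $Z$ is such a site, and $0$ otherwise. Then $\|u\|=s_k$, and $Z+\lambda u\in[-1,1]^d$ for $0\le\lambda\le1$.

Each site $\omega$ has two half-slabs $\{y:0<\pm(y_1-\omega_1)<\ell/2\}$. A measure $\mu$ votes for the sign of the half-slab with more mass, with ties going to $+$. It *guesses* a key if its votes agree with at least $3m/4$ of the key's signs. By Hoeffding's inequality, a fixed $\mu$ guesses a uniformly random key with probability at most $e^{-m/8}$.

Call $\mu$ *light* if it has at most $(2s_0)^{-d}/8$ support points, and *heavy* otherwise.

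**Lemma 2.** *Let $X\sim\mu$ be coupled with $Z$ in any way, let $u$ be a key of level $k$, and let $0\le\lambda\le1$.*

*(a) If $\|x\|\le30s$ and $\mu$ does not guess $u$, then $\|x_k-\lambda u\|\ge\lambda s_k/4$.*

*(b) If $\mu$ is light and $k=0$, then $\|x_0-\lambda u\|\ge s_0$.*

*Proof.* (a) If $X$ lies in a half-slab of $\omega$ and $Z\ne\omega$, then $|x|\ge\ell/2$. By (6), the two half-slabs together have $\mu$-mass at most $\ell/2+4\|x\|^2/\ell^2\le3\ell/4$.

At a site where the vote and the key disagree, the key's half-slab therefore has mass at most $3\ell/8$. So with probability at least $\ell/8$, $Z=\omega$ and $X$ is outside that half-slab. On this event $|x-\lambda u|\ge\lambda|u|$, because $\lambda|u|\le\ell/4$. There are at least $m/4$ such sites, and hence

$$\|x_k-\lambda u\|^2\ge\frac m4\cdot\frac\ell8\cdot2(D+1)\lambda^2s_k^2=\frac{\lambda^2s_k^2}{16}.$$

(b) Cubes of side $4s_0$ centered at the atoms of $\mu$ cover at most half of $B$. So with probability at least $1/4$, $Z\in B$ and $|x|\ge2s_0$. Keys vanish on $\{Z\in B\}$. ∎

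### C.2 The counter

Let $\nu(j)$ be the exponent of 2 in $j$. For $1\le j\le M$, let $u_j$ be a key of level $\nu(j)$.

At time $t$, level $k$ has a weight $a_k(t)\in[1,100]$ and a center $z_k(t)$. It is *off* if this pair is $(1,0)$, and *on with key $u$* if it is $(100,u)$. To switch a level on, raise its weight linearly over a time $s_k$, and then move its center linearly from $0$ to $u$ over a further time $s_k$. Switching off reverses this.

At time $0$ all levels are off. Move $j$ first switches level $\nu(j)$ on with key $u_j$, and then switches the lower levels off one at a time. Let $t_j$ be the time at which move $j$ ends, with $t_0=0$. At time $t_j$, level $k$ is on exactly when binary digit $k$ of $j$ is one, and its key then has index $2^k\lfloor j/2^k\rfloor$. Moreover,

$$t_j=2\sum_ks_k\lfloor j/2^k\rfloor\le\Gamma s_0j,\qquad\Gamma=\frac2{1-2^{-\alpha/\beta}}.\tag{7}$$

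Call $n\in\{0,\dots,M-1\}$ a *barrier* if $t_j-t_n\le4\Gamma s_0(j-n)$ for all $n<j\le M$. This notion does not depend on the keys.

**Lemma 3.** *There are at least $M/4$ even barriers.*

*Proof.* Let $\Phi(n)=\max_{n\le j\le M}(t_j-4\Gamma s_0j)$. The difference $\Phi(n)-\Phi(n+1)$ is at most $4\Gamma s_0$, and it is zero unless $n$ is a barrier. By (7), $\Phi(0)-\Phi(M)\ge3\Gamma s_0M$. So there are at least $3M/4$ barriers, of which at most $M/2$ are odd. ∎

### C.3 The functional

Define $\psi_k$ on $[0,\infty)$ by $\psi_k(0)=0$ and $\psi_k'(b)=s_k^\alpha\min\{1,b/s_k\}$. Put $\gamma=1/(16\Gamma)$. The *branches* are the following convex functions of $x$, where $0\le t\le t_M$:

$$\begin{aligned}
f_{\rm out}(x)&=3s^\beta+\|x\|^\beta,\\
f_t(x)&=2s^\beta-\gamma s_0^\alpha t+\sum_ka_k(t)\,\psi_k(\|x_k-z_k(t)\|)+2(\|x\|-6s)_+^\beta,\\
f_{\rm end}(x)&=100\,\|x-u_M\|^\beta.
\end{aligned}$$

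Define

$$J(\mu)=\kappa\min f(X-Z),\tag{8}$$

where the minimum is over all branches $f$ and all couplings of $X\sim\mu$ with $Z$. It is attained: the couplings form a compact subset of $\mathcal P_2(\mathbb R^{2d})$, and the values are jointly continuous in the coupling and in $t$.

Take the first minimizing branch in the order displayed, with smaller $t$ first. Take a minimizing coupling by a fixed rule that depends only on $\mu$ and that function. Let $\xi_\mu$ be the law of $(X,\kappa\nabla f(x))$, where $\nabla$ is the $L^2$ gradient.

By (7), $f_t\ge s^\beta$. So $J\ge0$, with equality at the law of $Z+u_M$. Unless $f_{\rm end}$ is a minimizing branch, $J(\mu)\ge\kappa s^\beta=2\epsilon$. Rounding $Z$ to a fine lattice gives a finitely supported $\mu_0$, independent of the keys, with $J(\mu_0)\le4\kappa s^\beta=8\epsilon\le\bar r/3$.

We will use two comparisons:

$$\|x-u_M\|\ge s/4\ \Longrightarrow\ f_{\rm end}(x)>f_{\rm out}(x),\tag{9}$$

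$$\|x\|\ge30s\ \Longrightarrow\ \text{every other branch exceeds }f_{\rm out}\text{ at }x.\tag{10}$$

For (9), put $b=\|x-u_M\|$. Then $s\le4b$ and $\|x\|\le5b$, so $f_{\rm out}(x)\le73b^\beta$. For (10), use (9) and $f_t(x)\ge2(0.8\|x\|)^\beta\ge1.28\|x\|^\beta>f_{\rm out}(x)$.

**Lemma 4.** *For suitable $C_1,C_2,C$ and every choice of keys, $J$ satisfies Assumptions 1, 2 and 4 with $\Delta=\infty$.*

*Proof. Smoothness.* The gradient of $y\mapsto\psi_k(\|y\|)$ is $s_k^{\alpha-1}$ times the projection onto the ball of radius $s_k$. So under an increment $y$, block $k$ of the gradient of the sum in $f_t$ changes by at most $100\min\{2s_k^\alpha,s_k^{\alpha-1}\|y_k\|\}$.

Use the first bound when $s_k\le\|y\|$ and the second otherwise. The blocks are orthogonal, so the squared change of the gradient is at most

$$10^4\Big(4\sum_{s_k\le\|y\|}s_k^{2\alpha}+\|y\|^{2\alpha}\Big)\le C_\alpha\|y\|^{2\alpha}.$$

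The other nonconstant terms in the branches are multiples of $\beta$-th powers of the distance to a point or a ball. Their gradients are obtained by composing the gradient of $\|\cdot\|^\beta$ with a nonexpansive map. Hence there is $C_1=C_1(\alpha)$ such that every branch satisfies

$$f(x+y)\le f(x)+\langle\nabla f(x),y\rangle+C_1\|y\|^\beta.$$

Given $(X,G,Y)$ with $(X,G)\sim\xi_\mu$, glue on $Z$ using the selected coupling. Then $J(Y)\le\kappa f(Y-Z)$ for the selected branch, and (2) follows with $T=\kappa C_1$.

*Confinement.* Pointwise, $G$ is a nonnegative combination of vectors $X-\zeta$ with $\zeta\in[-1,1]^d$. This gives Assumption 4.

*Łojasiewicz inequality.* Let $(f,x)$ attain (8). We claim that, for some $c_1=c_1(\alpha)>0$, one of the following holds:

$$\text{(i)}\ \ \|\nabla f(x)\|\ge c_1f(x)^{\alpha/\beta};\qquad\text{(ii)}\ \ f(x)\le903s^\beta\ \text{ and }\ \|\nabla f(x)\|\ge c_1s_0^\alpha.$$

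For $f_{\rm end}$, (i) is immediate. For $f_{\rm out}$, comparison with the branch $t=0$ shows that either $\|x\|\ge6s$ or $s^\beta\le\sum_ks_k^\alpha\|x\|$. In both cases $\|x\|\ge c_\alpha s$, which gives (i).

Now let $f=f_t$. By (10), $\|x\|<30s$, so $f(x)\le f_{\rm out}(x)\le903s^\beta$. Put $z=\sum_kz_k(t)$ and $b_k=\|x_k-z_k(t)\|$, and note that $\|z\|\le2s$.

If $\|x\|\ge6s$, then $\|x-z\|\ge4s$. Convexity and the bound $\psi_k(b)\ge s_0^\alpha(b-s_k/2)$ give

$$\|\nabla f(x)\|\,\|x-z\|\ge f(x)-f(z)\ge s_0^\alpha(\|x-z\|-2s)\ge\tfrac12s_0^\alpha\|x-z\|.$$

If $\|x\|<6s$, then $\|\nabla f(x)\|^2=\sum_ka_k^2\psi_k'(b_k)^2$. For $t<t_M$, the right derivative of $f_t(x)$ in $t$ is nonnegative, and exactly one level $k$ is changing. There are three cases.

- *The center of level $k$ is moving.* Its speed is one, so $a_k\psi_k'(b_k)\ge\gamma s_0^\alpha$.
- *The weight of level $k$ is changing.* Then $99\psi_k(b_k)/s_k\ge\gamma s_0^\alpha$. If $b_k\ge s_k$, then $\psi_k'(b_k)=s_k^\alpha$. Otherwise $\psi_k'(b_k)\ge\psi_k(b_k)/s_k\ge\gamma s_0^\alpha/99$.
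- *$t=t_M$.* Then $z=u_M$ and $s^\beta\le f(x)\le f_{\rm end}(x)$, so $\|x-z\|\ge s/100$. Since $\psi_k'(b_k)\ge s_0^\alpha\min\{1,b_k/s\}$, we get $\|\nabla f(x)\|\ge s_0^\alpha/100$.

This proves the claim.

In case (i), $\|G\|\ge c_1\kappa^{1/\beta}J^{\alpha/\beta}$. This is at least $\tau J^\theta$ for $J\le\bar r$ provided that $c_1\kappa^{1/\beta}\ge\tau\bar r^{\theta-\alpha/\beta}$. Raising to the power $\alpha^*$ shows that this condition follows from $K(\bar r)\ge C$ for large $C$.

In case (ii), $J\le1806\epsilon$ and $\|G\|\ge c_1C_2^\alpha\tau\epsilon^\theta/C_1$. It suffices to take $C_2^\alpha=1806^\theta C_1/c_1$. ∎

### C.4 What a query reveals

**Lemma 5.** *Let $n$ be an even barrier, and suppose that $\mu$ guesses no key $u_i$ with $i>n$. Then every minimizing branch in (8) is $f_{\rm out}$ or some $f_t$ with $t\le t_{n+1}$. If $\mu$ is light, the bound improves to $t\le t_n+s_0$.*

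*Proof.* Fix the coupling in a minimizing pair. By (10) we may assume $\|x\|<30s$. Lemma 2(a) and (9) rule out $f_{\rm end}$.

Define the *excess* of level $k$ at time $t$ as

$$a_k(t)\psi_k(\|x_k-z_k(t)\|)-\psi_k(\|x_k\|).$$

It is zero when the level is off. It is always at least $-s_k^\beta$, because $\psi_k$ is $s_k^\alpha$-Lipschitz.

Suppose the level has weight 100 and center $\lambda u$, and that $b=\|x_k-\lambda u\|\ge\lambda s_k/4$. Then $\|x_k\|\le5b$. Since $\psi_k(5b)\le25\psi_k(b)$,

$$\text{the excess is at least }75\psi_k(b),\text{ which exceeds }2s_k^\beta\text{ if }b\ge s_k/4.\tag{11}$$

By Lemma 2(a), a level that is on with a key of index above $n$ therefore has excess at least $2s_k^\beta$. A level that is being switched on with such a key has nonnegative excess, in both phases of the switch.

Let $t>t_{n+1}$, so that $t$ belongs to a move $j\ge n+2$. Put $j^\circ=j-1$ if level $\nu(j)$ is still being switched on, and $j^\circ=j$ otherwise. Then $j^\circ>n$. Let $k$ be the highest binary digit at which $j^\circ$ and $n$ differ, and let $j'$ be $n$ with digits $0,\dots,k$ set to zero. Thus

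$$j'\le n<j'+2^k\le j^\circ\le j\le j'+2^{k+1}.$$

Compare time $t$ with time $t_{j'}$, at which levels $0,\dots,k$ are off.

- Levels above $k$ are in the same state at both times, except possibly one that is off at $t_{j'}$ and is being switched on with $u_j$ at $t$. Its excess is nonnegative.
- Level $k$ is on at time $t$, with the key of index $j'+2^k>n$. Its excess is at least $2s_k^\beta$.
- The levels below $k$ have total excess at least $-\sum_{l<k}s_l^\beta\ge-s_k^\beta$.

By (7), $t_n-t_{j'}=t_{n-j'}\le\Gamma s_0(n-j')$. Together with the barrier property, this gives $t-t_{j'}\le4\Gamma s_0(j-j')\le8\Gamma2^ks_0$. Therefore

$$f_t(x)-f_{t_{j'}}(x)\ge s_k^\beta-8\gamma\Gamma2^ks_0^\beta=\tfrac12s_k^\beta>0,$$

and $f_t$ is not minimizing.

Finally, let $\mu$ be light and $t_n+s_0<t\le t_{n+1}$. Since $n$ is even, move $n+1$ only switches on level 0, and it lasts $2s_0$. At time $t$ that level has weight 100. Lemma 2(b) and (11) give $f_t(x)-f_{t_n}(x)\ge2s_0^\beta-2\gamma s_0^\beta>0$. ∎

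### C.5 Conclusion

Choose $c$ so small that $cK(\epsilon)\le M/4$ and every query of size at most $cN(\epsilon)$ is light. The algorithm then makes fewer than $M/4$ heavy queries. Let $n_0<n_1<\cdots$ be the even barriers; by Lemma 3 there are at least $M/4$ of them.

Draw the keys independently and uniformly, and fix the algorithm's random seed. Consider a simulated run, stopped if it would exceed either query budget. After $i$ heavy queries, the next query is answered as in Section C.3, but using only the following branches:

- for a light query, $f_{\rm out}$ and the $f_t$ with $t\le t_{n_i}+s_0$;
- for a heavy query, $f_{\rm out}$ and the $f_t$ with $t\le t_{n_i+1}$.

The first kind of answer depends only on keys of index at most $n_i$. The second depends only on keys of index at most $n_i+1$.

Consequently, a query or output produced after $i$ heavy queries is independent of the keys of index above $n_i$. It guesses one of them with probability at most $Me^{-m/8}$. The probability that this ever happens in the simulated run is at most

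$$\big(\exp(\epsilon^{-1/5})+1\big)\,Me^{-m/8}.$$

Since $m=\Omega(\epsilon^{-1/4})$ and $M$ is at most polynomial in $1/\epsilon$, this is at most $1/10$ for small $\epsilon$.

If no such guess occurs, Lemma 5 and induction show that the simulated and true runs coincide. Lemma 5 also applies to the output, so $f_{\rm end}$ is not minimizing there, and the output has gap at least $2\epsilon$.

The success probability, averaged over keys and seeds, is therefore at most $1/10$. The same bound then holds for some fixed choice of keys, and there are finitely many choices. ∎
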